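# A Short Analysis of Two Accelerated Oblique Projection Methods for Consistent Linear Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms ACEOP and ACIOP of Echebest, Guardarucci, Scolnik and Vacchino (2005) solve a consistent system of linear inequalities by averaging exact or incomplete oblique projections and correcting the result with the previous direction. We derive their theory from one elementary lemma about a single step. The iterations are well defined and Fejér-monotone. Whenever the correction is active, the unrelaxed step ends strictly closer to every solution than the uncorrected one. The iterates converge to a solution if the weights given to the farthest constraints have a divergent sum, as equal weights do. These results hold for the published algorithms with relaxation parameters in $[\eta,1]$, $\eta>0$, and in all of $[\eta,2-\eta]$ if the previous direction is discarded after an over-relaxed step. Without this restart, the published claim is false for every constant parameter in $(1,2)$.

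**Keywords:** projected aggregation methods, oblique projections, incomplete projections, Fejér monotonicity

Projected aggregation methods look for a solution of $Ax\le b$ by combining several violated inequalities into one and projecting onto it. García-Palomares and González-Castaño (1998) gave two methods of this kind: EPA, which uses exact projections onto blocks of constraints, and IPA, which uses approximate ones. Echebest et al. (2004) accelerated both by keeping the new iterate in the halfspace produced by the preceding iteration. Echebest et al. (2005), cited below as EGSV, carried the scheme over to oblique projections under the names ACEOP and ACIOP.

The main result of EGSV is that these two algorithms are well defined, improve on the unaccelerated steps, and converge. It is developed in thirteen lemmas, with a separate analysis of each algorithm. Convergence is obtained from a theorem of Gubin et al. (1967) for ACEOP, and from one of García-Palomares and González-Castaño (1998) for ACIOP.

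The proof given here uses none of those statements and rests on two observations. First, the accelerated step takes points with a guaranteed decrease of the squared distance to every solution, and returns a point whose guarantee is at least their average. Since input and output have the same form, one lemma serves for ACEOP and for both loops of ACIOP. Second, the competing iterates can be ordered without computing the differences of their distances. It suffices to compare the two directions at the same step length and then move down a parabola.

Several ingredients are classical. The correction of the direction, and the induction showing that the old direction still points towards the solutions, go back to the modified subgradient method of Camerini et al. (1975); see also Brännlund (1995) and Kiwiel (1996). Adding decreases along a chain of steps is standard for strongly quasi-nonexpansive operators (Cegielski, 2012). Step lengths built from intermediate steps, without a correction by the previous direction, are studied by Cegielski and Censor (2012) and Bargetz et al. (2019). The closing compactness argument is the usual one for Fejér-monotone sequences (Gubin et al., 1967; Bauschke and Borwein, 1996). Our contribution is the reduction of the whole analysis to Lemma 1, together with the counterexample for over-relaxation.

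Section 1 proves the lemma, applies it to the two algorithms and deduces the theorem. Section 2 shows that neither the restart nor the condition on the weights can simply be dropped. Conclusions are drawn in Section 3.

## 1. Algorithms and convergence properties

Let $C_j=\{x\in\mathbb R^n: a_j^Tx\le b_j\}$, with $a_j\ne0$, for $j=1,\dots,m$. We assume throughout that $C=\bigcap_j C_j$ is non-empty. Fix a symmetric positive definite matrix $G$, for instance the diagonal scaling of EGSV, and write

$$\langle x,y\rangle=x^TGy,\qquad \|x\|^2=\langle x,x\rangle .$$

The oblique projection onto $C_j$ is

$$P_j(x)=x-\tau G^{-1}a_j,\qquad \tau=\frac{\max(0,\,a_j^Tx-b_j)}{a_j^TG^{-1}a_j}.$$

Put $\delta_j(x)=\|P_j(x)-x\|$ and $\Phi(x)=\max_j\delta_j(x)$. The function $\Phi$ is continuous and vanishes exactly on $C$.

**Definition 1.** A point $y$ *gains* $\gamma\ge0$ *on* $x$ if

$$\|y-x^*\|^2\le\|x-x^*\|^2-\gamma\quad\text{for all }x^*\in C.$$

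A vector $v$ is *admissible at* $x$ if $\langle v,x^*-x\rangle\ge0$ for all $x^*\in C$.

Since $\langle P_j(x)-x,\,x^*-P_j(x)\rangle=\tau(b_j-a_j^Tx^*)\ge0$ for $x^*\in C$, we have the familiar fact that

$$P_j(x)\ \text{ gains }\ \delta_j(x)^2\ \text{ on }\ x. \tag{1}$$

Both algorithms repeat the following step.

**Algorithm 1.** Accelerated step. *Given* $x$, $v$, $\omega\in(0,2)$, points $y_i$, numbers $\gamma_i\ge0$, and weights $w_i\ge0$ with $\sum_i w_i=1$.

- Set $d_i=y_i-x$ and
$$d=\sum_i w_id_i,\qquad \gamma=\sum_i w_i\gamma_i,\qquad s=\frac12\sum_i w_i\big(\|d_i\|^2+\gamma_i\big).$$
- Set $\sigma=\langle d,v\rangle$. If $\sigma<0$, let $\tilde d=d-\sigma v/\|v\|^2$. Otherwise let $\tilde d=d$.
- Return $x^+=x+\omega\tilde\lambda\tilde d$, where $\tilde\lambda=s/\|\tilde d\|^2$.
- Return $v^+=\tilde d$ if $\omega\le1$, and $v^+=0$ if $\omega>1$ (*restart*).

*Remark 1.* The step length $\tilde\lambda$ is formula (23) of EGSV. The restart is the only change to their step, in which $v^+=\tilde d$ always. It never occurs in ACEOP, or in the version of ACIOP used in their experiments, because both have $\omega=1$.

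For the comparison with the unaccelerated methods, put

$$\lambda=\frac{s}{\|d\|^2},\qquad \underline\lambda=\frac{s-\gamma/2}{\|d\|^2},\qquad \alpha=\frac{s^2}{\|d\|^2},\qquad \tilde\alpha=\frac{s^2}{\|\tilde d\|^2}=\|\tilde\lambda\tilde d\|^2 .$$

Thus $x+\lambda d$ is the unrelaxed step without the correction, and $x+\underline\lambda d$ is the unrelaxed step of IPA.

**Lemma 1.** Suppose that each $y_i$ gains $\gamma_i$ on $x$, that $\gamma>0$, and that $v$ is admissible at $x$. Then

(i) $d\neq0$, $\tilde d\ne0$, and $v^+$ is admissible at $x^+$;

(ii) $x^+$ gains $\omega(2-\omega)\tilde\alpha$ on $x$, and $\tilde\alpha\ge\alpha\ge\gamma$;

(iii) for every $x^*\in C$,

$$\|x+\tilde\lambda\tilde d-x^*\|\le\|x+\lambda d-x^*\|<\|x+\underline\lambda d-x^*\|,$$

and the first inequality is strict if $\sigma<0$.

*Proof.* Fix $x^*\in C$ and put $e=x^*-x$. For a vector $u$, consider the parabola

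$$f_u(t)=\|x+tu-x^*\|^2=\|e\|^2-2t\langle u,e\rangle+t^2\|u\|^2 .$$

The hypothesis $f_{d_i}(1)\le\|e\|^2-\gamma_i$ reads $2\langle d_i,e\rangle\ge\|d_i\|^2+\gamma_i$. Averaging gives $\langle d,e\rangle\ge s$. If $\sigma<0$, then $\tilde d-d$ is a positive multiple of the admissible vector $v$, and $\|\tilde d\|^2=\|d\|^2-\sigma^2/\|v\|^2<\|d\|^2$. So in all cases

$$\langle\tilde d,e\rangle\ge\langle d,e\rangle\ge s>0,\qquad \|\tilde d\|\le\|d\| . \tag{2}$$

(i) By (2), neither direction vanishes, and

$$\langle\tilde d,x^*-x^+\rangle=\langle\tilde d,e\rangle-\omega s\ge(1-\omega)s. \tag{3}$$

Hence $v^+$ is admissible at $x^+$ if $\omega\le1$. Otherwise $v^+=0$, which is admissible everywhere.

(ii) By (2), $f_{\tilde d}(\omega\tilde\lambda)\le\|e\|^2-2\omega\tilde\alpha+\omega^2\tilde\alpha$ and $\tilde\alpha\ge\alpha$. Convexity of the squared norm gives $2s\ge\|d\|^2+\gamma\ge2\|d\|\sqrt\gamma$, so $\alpha\ge\gamma$.

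(iii) By (2), $f_{\tilde d}\le f_d$ on $[0,\infty)$, and these parabolas decrease strictly for $t\le\tilde\lambda$ and $t\le\lambda$ respectively. Since $\underline\lambda<\lambda\le\tilde\lambda$,

$$f_{\tilde d}(\tilde\lambda)\le f_{\tilde d}(\lambda)\le f_d(\lambda)<f_d(\underline\lambda).$$

If $\sigma<0$, then $\lambda<\tilde\lambda$ and the first inequality is strict. □

It remains to check that the two algorithms supply the data required by Lemma 1. Each starts from an arbitrary $x^0$ with $v^0=0$, and stops if $x^k\in C$. An index $k$ marks the quantities of the $k$-th iteration. We let $j_k$ be a constraint farthest from $x^k$, so that $\delta_{j_k}(x^k)=\Phi(x^k)$.

### 1.1. Exact projections: ACEOP

**Algorithm 2.** ACEOP (*$k$-th iteration*). *Given* $x^k\notin C$ and $v^k$.

- For each constraint $j$ violated at $x^k$, set $y_j=P_j(x^k)$ and $\gamma_j=\delta_j(x^k)^2$.
- Choose weights on these constraints, and obtain $(x^{k+1},v^{k+1})$ from Algorithm 1 with $\omega_k=1$.

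Here $s=\sum_jw_j\|d_j\|^2$, so $\tilde\lambda$ is formula (19) of EGSV and $x+\lambda d$ is the step of EPA. Let $\rho_k$ be the weight of $j_k$. The equal weights used in EGSV give $\rho_k\ge1/m$.

**Lemma 2.** Every iteration of ACEOP satisfies the hypotheses of Lemma 1, with $\gamma\ge\rho_k\Phi(x^k)^2$.

*Proof.* The gains are given by (1). They are all positive, and $\rho_k\Phi(x^k)^2$ is one of the terms of $\gamma$. Admissibility holds for $v^0=0$ and is passed on by Lemma 1(i). □

### 1.2. Incomplete projections: ACIOP

**Algorithm 3.** ACIOP (*$k$-th iteration*). *Given* $x^k\notin C$, $v^k$, and constants $\theta\ge0$ and $0<\eta\le1$.

- Write $\{j: a_j^Tx^k-b_j\ge-\theta\}$ as a union of $q\le m$ blocks.
- For each block $i$, run ACEOP on the inequalities of that block, producing $z^0=x^k,z^1,\dots,z^l$. Any finite $l\ge1$ is allowed, except that $l=0$ if $x^k$ satisfies the block. Set
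$$y_i=z^l,\qquad \gamma_i=\sum_{p=1}^{l}\|z^p-z^{p-1}\|^2 .$$
- Choose weights on the blocks, with positive weight on at least one block violated by $x^k$.
- Choose $\omega_k\in[\eta,2-\eta]$, and obtain $(x^{k+1},v^{k+1})$ from Algorithm 1.

If no violated block had positive weight, then $d=0$ and no step would be defined.

Select a block containing $j_k$. Let $w$ be its weight, let $w'$ be the weight of $j_k$ in its first inner iteration, and put $\rho_k=ww'$. Equal weights give $\rho_k\ge1/m^2$.

**Lemma 3.** The inner runs of Algorithm 3 are well defined. Every outer iteration satisfies the hypotheses of Lemma 1, with $\gamma\ge\rho_k\Phi(x^k)^2$.

*Proof.* Lemmas 1 and 2 apply to the system formed by any block, whose solution set contains $C$. By Lemma 1(ii) with $\omega=1$, the point $z^p$ gains $\tilde\alpha=\|z^p-z^{p-1}\|^2>0$ on $z^{p-1}$. Summing over $p$ shows that $y_i$ gains $\gamma_i$ on $x^k$, with $\gamma_i>0$ for every violated block. Hence $\gamma>0$.

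For the selected block, Lemmas 1(ii) and 2 give $\gamma_i\ge\|z^1-z^0\|^2\ge w'\Phi(x^k)^2$, and so $\gamma\ge ww'\Phi(x^k)^2$. Admissibility again follows by induction from Lemma 1(i). □

### 1.3. Convergence

**Theorem 1.** Let $C\ne\emptyset$, and let $\{x^k\}$ be generated from any $x^0$ by ACEOP, or by ACIOP with a restart after each step that has $\omega_k>1$. Then every iteration is well defined, and the following statements hold.

(i) For every $x^*\in C$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\omega_k(2-\omega_k)\tilde\alpha_k,\qquad \tilde\alpha_k\ge\alpha_k\ge\rho_k\Phi(x^k)^2 .$$

(ii) For every $x^*\in C$,

$$\|x^k+\tilde\lambda_k\tilde d^k-x^*\|\le\|x^k+\lambda_kd^k-x^*\|<\|x^k+\underline\lambda_kd^k-x^*\| ,$$

and the first inequality is strict if $\sigma_k<0$.

(iii) If the algorithm does not stop at a point of $C$ and $\sum_k\rho_k=\infty$, then $\{x^k\}$ converges to a point of $C$. The sum diverges for equal weights, and more generally whenever the weights are bounded away from zero.

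*Proof.* Everything except (iii) is Lemma 1, which applies by Lemmas 2 and 3.

For (iii), note that $\omega_k(2-\omega_k)\ge\eta$, where $\eta=1$ for ACEOP. By (i), the sequence is bounded and

$$\eta\sum_k\rho_k\Phi(x^k)^2\le\|x^0-x^*\|^2 .$$

Since $\sum_k\rho_k=\infty$, we have $\liminf_k\Phi(x^k)=0$. Some subsequence therefore converges to a point $\bar x$ with $\Phi(\bar x)=0$, that is, $\bar x\in C$. By (i), $\|x^k-\bar x\|$ is nonincreasing, so the whole sequence converges to $\bar x$. □

*Remark 2.* The statements of EGSV correspond to ours as follows.

| Statement | In EGSV | Here |
|---|---|---|
| The direction and the step are well defined | Lemmas 5, 7, 11 | (2) and Lemmas 1(i), 2, 3 |
| Fejér inequality with the larger decrease | Lemmas 8, 13 | Theorem 1(i) |
| One-step comparison with EPA and IPA | Lemmas 6, 12 | Theorem 1(ii) |
| Convergence | Lemma 9, Section 1.2.1 | Theorem 1(iii) |

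Their Theorem 1, quoted from Gubin et al. (1967), says that a Fejér-monotone sequence with $\Phi(x^k)\to0$ converges to a point of $C$. The last two sentences of our proof establish this too, for arbitrary closed convex sets $C_j$.

*Remark 3.* One further classical result gives a rate. By Hoffman (1952), for a consistent linear system there is $\kappa>0$ such that $\operatorname{dist}(x,C)\le\kappa\Phi(x)$ for all $x$. Suppose that $\rho_k\ge\rho>0$, and let $x^*$ be the point of $C$ nearest to $x^k$. Theorem 1(i) gives

$$\operatorname{dist}(x^{k+1},C)^2\le(1-\eta\rho/\kappa^2)\operatorname{dist}(x^k,C)^2 .$$

It also gives $\|\bar x-x^*\|\le\|x^k-x^*\|$, whence $\|x^k-\bar x\|\le2\operatorname{dist}(x^k,C)$. The convergence is therefore linear.

## 2. Examples

EGSV state ACIOP for $\omega_k\in[\eta,2-\eta]$ without a restart, and impose no explicit lower bound on the weights. We show that convergence fails in that generality.

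Both examples use the system $\pm x_1\le0$, $\pm x_2\le0$ in $\mathbb R^2$, so that $C=\{0\}$. We take $x^0=(1,1)$, $0<\theta<0.1$ and $G=I$. (The sparsity scaling of EGSV is $I/2$ here and gives the same iterates.) Each block is a single inequality, so the inner runs return exact projections.

**Example 1** (over-relaxation without restart). Fix $\omega_k=\omega\in(1,2)$ and always set $v^{k+1}=\tilde d^k$. At $k=0$, give the weights $1/3$ and $2/3$ to $x_1\le0$ and $x_2\le0$. Afterwards use equal weights, so that all weights are at least $1/4$.

The first step has $d^0=-(1,2)/3$ and $s_0=1$, which gives $x^1=(1,1)-\tfrac{3\omega}{5}(1,2)$. We claim that for each $k\ge1$ there is an orthonormal pair $(u,u')$ such that $v^k$ is a positive multiple of $u$ and

$$x^k=\xi_ku+\zeta_ku',\qquad \xi_k>0,\quad\zeta_k>0 .$$

For $k=1$, take $u=-(1,2)/\sqrt5$ and $u'=(2,-1)/\sqrt5$. Then $\xi_1=3(\omega-1)/\sqrt5$ and $\zeta_1=1/\sqrt5$.

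Assume the claim for $k$. Each nonzero coordinate of $x^k$ violates exactly one inequality, and satisfied blocks contribute zero. With $q$ blocks we thus have $d^k=-x^k/q$ and $s_k=(\xi_k^2+\zeta_k^2)/q$. It follows that $\sigma_k<0$, that $\tilde d^k=-\zeta_ku'/q\ne0$, and that

$$x^{k+1}=\xi_ku+\Big(\zeta_k-\omega\,\frac{\xi_k^2+\zeta_k^2}{\zeta_k}\Big)u' .$$

This is the claim for $k+1$, with the pair $(-u',u)$ and

$$\xi_{k+1}=\omega\,\frac{\xi_k^2}{\zeta_k}+(\omega-1)\zeta_k,\qquad \zeta_{k+1}=\xi_k .$$

Now $\xi_{k+1}/\zeta_{k+1}>\omega\,\xi_k/\zeta_k$, so $\zeta_{k+1}/\zeta_k=\xi_k/\zeta_k\to\infty$. Every iteration is defined, and yet $\|x^k\|\to\infty$.

If equal weights are also used at $k=0$, then $x^1=(1-\omega)x^0$ and $\tilde d^1=0$, so the second step is undefined.

The point at issue is the inequality $\langle\tilde d^{k-1},x^*-x^k\rangle\ge0$, used in the proof of Lemma 11 of EGSV. By (3) it holds for $\omega_{k-1}\le1$, but it can fail for larger values.

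**Example 2** (unrestricted weights). Take $\omega_k=1/2$ and put all the weight on $x_1\le0$ at every iteration. The correction is never active, and $x^k=(2^{-k},1)\to(0,1)\notin C$. Some condition on the weights is therefore needed in Theorem 1(iii).

## 3. Conclusions

The behaviour of ACEOP and ACIOP on consistent systems is governed by (2): the correction does not lengthen the direction and does not reduce its inner product with $x^*-x$. This yields the existence of the step, the Fejér inequality and the comparisons with EPA and IPA. The bound $\alpha\ge\gamma$ carries progress from the inner loop to the outer one, so a single convergence argument covers both algorithms when $\sum_k\rho_k=\infty$.

For relaxation parameters in $[\eta,1]$, the theorem applies to the algorithms as published. For larger parameters the published form of ACIOP can diverge, and discarding the previous direction after each over-relaxed step restores the theorem.
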